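# Optimal convergence rates for consensus-type algorithms with uniform link noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, to within a logarithmic factor, how accurately a connected network of $r$ nodes can reach average consensus using only $n$ rounds of link measurements, when the measurement errors are independent and uniform on $[-1/2,1/2]$. There is a unique way to assign resistances to the links so that the effective resistance across each link is the square of its own resistance. Let $\Lambda$ be the resulting Laplacian. For every connected network and every $n$, the minimax error covariance lies between $c\Lambda^{-1}/(n^2\ln r)$ and $256\Lambda^{-1}/n^2$, where $c>0$ is an absolute constant. Both orders are attained, so the logarithm cannot be removed. Corresponding bounds hold for every full-rank fixed-design linear regression with this noise.

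**Keywords:** Consensus; Stochastic approximation algorithm; Nonregular estimation; Lewis weights; Minimax lower bound

## 1 Introduction

This paper asks how far consensus algorithms can be improved when the link noise is uniformly distributed. Yin, Wang, Sun, Casbeer, Holsapple and Kingston [1] studied networks in which each link measures the difference of two states and transports a quantity between them. They applied iterate averaging [2] and obtained an error covariance of order $1/n$. For unit link gains and independent errors of variance $\sigma^2$, it is asymptotically $\sigma^2L^{-1}/n$, where $L$ is the graph Laplacian. Accuracy is thus governed by effective resistances, as in least squares estimation on graphs [3].

The optimality statement in [1, Theorem 4] is in the Cramér–Rao sense and assumes a continuously differentiable noise density. This excludes the uniform distribution, which is the exact error law of a subtractively dithered quantizer [4] and a standard model in consensus control [5]; see [6] for a recent survey of communication constraints. For uniform noise the Fisher information is infinite. One therefore needs a replacement for the information matrix.

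Much is known about estimation with discontinuous densities. In a fixed dimension, the error has order $1/n$ and Bayes estimators are asymptotically optimal [7–9]. The limiting risk is a functional of a Poisson process, and its dependence on the design is not explicit. Rangan and Goyal [10] gave a recursive estimator for bounded noise. Powell and Whitehouse [11] bounded the error of consistent reconstruction from random measurement vectors. Yi and Neykov [12] studied the Chebyshev estimator for random designs, and found it nearly minimax for some designs and suboptimal for others. Lin, Martin and Yang [13] proposed the Hellinger information, which rests on two-point tests, as a design criterion. To our knowledge, no earlier result determines the optimal covariance for all designs, or all networks, within a logarithmic factor.

**Benefit of bounded noise** On a single link, the midrange of $n$ measurements has variance $1/(2(n+1)(n+2))$. Combining the midranges of all links by least squares gives a covariance of about $L^{-1}/(2n^2)$. On a complete graph this turns out to be too large by a factor of order $r$. In the other direction, a two-point test bounds the mean square error in the difference of two states from below by a constant times $(n\chi)^{-2}$, where $\chi$ is the size of a minimum cut between the two nodes. On a path this is too small by a factor of order $r$.

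We show that the appropriate matrix is the Laplacian $\Lambda$ whose link resistances are the $\ell_1$ Lewis weights of the graph [14, 15]. Consider controls that use only the link measurements, and let $\Sigma_n$ be the optimal error covariance in the worst case over initial states. Theorem 2 states that
$$\frac{c}{n^2\ln r}\,\Lambda^{-1}\preceq\Sigma_n\preceq\frac{256}{n^2}\,\Lambda^{-1}$$
for every connected network and every $n\ge1$. Trees attain the upper order, and Example 3 attains the lower one. A recursion with a matrix stepsize achieves $(4+o(1))\Lambda^{-1}/n^2$. For a fixed network and a prescribed horizon, controls in which each link sees only its own measurements achieve $\Sigma_n+o(n^{-2})$.

Section 2 gives the model and the recursive algorithm. Section 3 proves the two-sided bound and treats the structural constraint. Section 4 contains the examples, and Section 5 lists what remains open.

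## 2 Algorithms

### 2.1 Networked observation and control

The network has $r\ge2$ nodes. For a link $e=(i,j)$, let $b_e\in\mathbb R^r$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. As in [1], the states and measurements satisfy
$$x_{n+1}=x_n-\sum_e v_n^e b_e,\qquad \delta_n^e=b_e'x_n-\xi_n^e,\qquad n\ge0, \tag{1}$$
where $v_n^e$ is the quantity transported on link $e$. The average $\beta$ of the states is conserved. Hence the consensus error $z_n=x_n-\beta\mathbb 1$ lies in $\mathbb 1^\perp$, a space of dimension $d=r-1$. All network matrices, including $L=\sum_e b_eb_e'$, are regarded as operators on this space. The symbol $\preceq$ denotes the semidefinite order.

We assume the following throughout.

A0) The graph is connected. Parallel links are allowed.

A1) The $\xi_n^e$ are independent and uniform on $[-1/2,1/2]$.

A control is *admissible* if each $v_n^e$ is a measurable function of the measurements on all links up to time $n$. It is *link-local* if $v_n^e$ depends only on $\delta_0^e,\dots,\delta_n^e$. These functions may depend on the graph. As with the link controls of [1], the states enter only through the measured differences.

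The following lemma is known [14, 15]. We include its short proof.

**Lemma 1** Let finitely many nonzero vectors $b_e$ span a Euclidean space of dimension $d$. There are unique positive numbers $\tau_e$ such that
$$\tau_e^2=b_e'\Lambda^{-1}b_e,\qquad \Lambda=\sum_e\tau_e^{-1}b_eb_e'. \tag{2}$$
They satisfy $\tau_e\le1$ and $\sum_e\tau_e=d$.

**Proof** The map sending $\tau$ to the vector with entries $(b_e'(\sum_f\tau_f^{-1}b_fb_f')^{-1}b_e)^{1/2}$ is monotone and homogeneous of degree $1/2$. It is therefore a contraction in the complete metric $\max_e|\ln\tau_e-\ln\tilde\tau_e|$, and has a unique fixed point. From $\Lambda\succeq\tau_e^{-1}b_eb_e'$ we get $\tau_e^2\le\tau_e$. Finally, $\sum_e\tau_e=\operatorname{tr}(\Lambda^{-1}\Lambda)=d$. ∎

### 2.2 A recursive algorithm

Let $\lfloor y\rceil$ be the integer nearest to $y$. If $\xi$ is uniform on $[-1/2,1/2]$, then $\lfloor a-\xi\rceil$ equals $\lfloor a\rfloor+1$ with probability $a-\lfloor a\rfloor$, and equals $\lfloor a\rfloor$ otherwise. Thus
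$$E\lfloor a-\xi\rceil=a,\qquad \operatorname{Var}\lfloor a-\xi\rceil\le\min(|a|,1),\qquad \Pr(\lfloor a-\xi\rceil\ne0)\le|a|. \tag{3}$$
Rounding keeps a measurement unbiased and makes its variance vanish at consensus. This suggests the algorithm
$$x_{n+1}=x_n-\mu_n\Lambda^{-1}\sum_e\tau_e^{-1}b_e\lfloor\delta_n^e\rceil. \tag{4}$$
It is admissible because the $b_e$ span $\mathbb 1^\perp$. We take $\mu_0=1$ and $\mu_n=1/(1+p_n)$ for $n\ge1$, where the positive numbers $p_n$ satisfy
$$p_1^2=\min_e\tau_e,\qquad p_{n+1}^2=p_n^2+p_n.$$

**Theorem 1** Under A0) and A1), for every $x_0$ and $n\ge1$, algorithm (4) satisfies
$$Ez_nz_n'\preceq p_n^{-2}\Lambda^{-1},$$
and $p_n/n\to1/2$. The expected number of links with $\lfloor\delta_n^e\rceil\neq0$ is at most $(r-1)/p_n$.

**Proof** By (2), (3) and independence,
$$Ez_{n+1}z_{n+1}'\preceq(1-\mu_n)^2Ez_nz_n'+\mu_n^2\Lambda^{-1}\Big(\sum_e\tau_e^{-2}E\min(|b_e'z_n|,1)\,b_eb_e'\Big)\Lambda^{-1}.$$
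Taking $n=0$ gives the bound at time $1$. If the bound holds at time $n$, then $E|b_e'z_n|\le\tau_e/p_n$. The right-hand side is then at most $\Lambda^{-1}$ times
$$\frac{(1-\mu_n)^2}{p_n^2}+\frac{\mu_n^2}{p_n}=\frac1{p_n(1+p_n)}=\frac1{p_{n+1}^2}.$$
Since $p_n\to\infty$, we have $p_{n+1}-p_n=p_n/(p_n+p_{n+1})\to1/2$. The last assertion follows from (3) and $\sum_e\tau_e=r-1$. ∎

**Remark 1** A matrix stepsize requires network-wide communication. Here only the nonzero rounded measurements need to be sent. Their expected number up to time $n$ is at most $(2+o(1))(r-1)\ln n$.

## 3 Efficiency

We work with the regression model
$$y_e=b_e'\theta-\xi_e,\qquad \theta\in\mathbb R^d, \tag{5}$$
where the $b_e$ are any finite family of nonzero vectors spanning $\mathbb R^d$, and the $\xi_e$ are independent and uniform on $[-1/2,1/2]$.

The control problem is a special case. Under an admissible control, $x_k-x_0$ is a function of the earlier measurements. By induction, the measurements before time $n$ and the variables
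$$y_k^e=\delta_k^e-b_e'(x_k-x_0)=b_e'z_0-\xi_k^e,\qquad k<n,$$
determine each other. Hence $z_n=z_0-\hat\theta(y)$ for some estimator $\hat\theta$. The error of an averaged iterate has the same form. Conversely, any estimator is realized by waiting and then moving once.

So we obtain (5) with $\theta=z_0$ and each link vector repeated $n$ times. By uniqueness in Lemma 1, the repetition replaces $\tau_e$ by $\tau_e/n$ and $\Lambda$ by $n^2\Lambda$.

Let
$$\mathcal P=\{t:|y_e-b_e't|\le1/2\text{ for all }e\}$$
be the polytope of parameters consistent with the data. Its centroid $\theta^*$ is the Pitman estimator. The matrix
$$\Sigma=E(\theta^*-\theta)(\theta^*-\theta)'$$
does not depend on $\theta$. For a network observed for $n$ rounds, we denote it by $\Sigma_n$. The next lemma is classical; see [16].

**Lemma 2** For every $Q\succeq0$,
$$\inf_{\hat\theta}\sup_\theta E(\hat\theta-\theta)'Q(\hat\theta-\theta)=\operatorname{tr}(Q\Sigma).$$
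If $U$ is uniform on $\mathcal P$ given $y$, then $(y_e-b_e'U)_e$ has the same law as $(y_e-b_e'\theta)_e$. In particular, $\Sigma=E\operatorname{Cov}(U\mid y)$.

**Proof** The diameter of $\mathcal P$ has a deterministic bound $D$. Give $\theta$ the uniform prior on the ball of radius $R>D$ about the origin. Whenever $|\theta|\le R-D$, the posterior is uniform on $\mathcal P$ and has mean $\theta^*$. The Bayes risk is thus at least $(1-D/R)^d\operatorname{tr}(Q\Sigma)$. Letting $R\to\infty$ gives the lower bound, and $\theta^*$ attains it.

The vector $(y_e-b_e'\theta)_e$ is uniform on a cube. Given its component orthogonal to the subspace $\{(b_e't)_e:t\in\mathbb R^d\}$, it is uniform on a section of the cube. The map $t\mapsto(y_e-b_e't)_e$ is an affine bijection from $\mathcal P$ onto that section. This proves the equality in law. Since $\theta^*-t$ is a fixed function of $(y_e-b_e't)_e$, the formula for $\Sigma$ follows. ∎

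**Idea of the proofs** For the upper bound, part of the data supplies a preliminary estimate, and the rest is rounded around it. The lower bound has two steps. We first bound the covariance of any polytope from below by the mean inverse Hessian of its logarithmic barrier. For a network, this Hessian is a Laplacian with random conductances of infinite mean, so Jensen's inequality gives nothing. We then control its inverse by inserting one constraint at a time.

### 3.1 Upper bound

We use the following theorem of Marcus, Spielman and Srivastava [17, Corollary 1.5]. If $\sum_iu_iu_i'=I$ and $|u_i|^2\le\varepsilon$ for all $i$, then the indices can be split into two sets, on each of which
$$\sum u_iu_i'\preceq(2^{-1/2}+\varepsilon^{1/2})^2I.$$
Recursive halving is familiar from row sampling [15].

**Lemma 3** In model (5), $\Sigma\preceq256\Lambda^{-1}$.

**Proof** By Lemma 2, it suffices to construct an estimator with $E(\hat\theta-\theta)(\hat\theta-\theta)'\preceq256\Lambda^{-1}$ for all $\theta$. We use induction on the number of observations.

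Put $u_e=\tau_e^{-1/2}\Lambda^{-1/2}b_e$, so that $\sum_eu_eu_e'=I$ and $|u_e|^2=\tau_e$. Let $J_0=\{e:\tau_e>1/50\}$. Replace each $u_e$ with $e\in J_0$ by 50 copies of $u_e/\sqrt{50}$, and apply the theorem with $\varepsilon=1/50$. Each of the two sums is at most $0.72I$, and hence at least $I/4$. The indices outside $J_0$ therefore split into sets $J_1,J_2$ such that
$$A_j:=\sum_{e\in J_0\cup J_j}\tau_e^{-1}b_eb_e'\succeq\Lambda/4,\qquad j=1,2.$$

Suppose that $J_2$ is nonempty. Let $\tilde\tau_e$ and $\tilde\Lambda$ solve (2) for the smaller family $J_0\cup J_1$, and let $\lambda$ be the largest ratio $\tilde\tau_e/\tau_e$ in that family. Then $\tilde\Lambda\succeq\Lambda/(4\lambda)$, so $\tilde\tau_e^2\le4\lambda\tau_e^2$. Thus $\lambda\le4$ and $\tilde\Lambda\succeq\Lambda/16$. The induction hypothesis gives an estimator $\tilde\theta$, based on $J_0\cup J_1$, with
$$E|b_e'(\tilde\theta-\theta)|\le(16\cdot256)^{1/2}\tau_e=64\tau_e\quad\text{for every }e.$$
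For $e\in J_2$, put $\tilde y_e=b_e'\tilde\theta+\lfloor y_e-b_e'\tilde\theta\rceil$. If $J_2$ is empty, this step is omitted, which also covers the base of the induction.

For $e\in J_0$, put $\tilde y_e=y_e$. By (3), the errors $\tilde y_e-b_e'\theta$, $e\in J_0\cup J_2$, are centered and uncorrelated. Their variances are at most $64\tau_e$; on $J_0$ this holds because $1/12<64/50$. Consequently
$$\hat\theta=A_2^{-1}\sum_{e\in J_0\cup J_2}\tau_e^{-1}b_e\tilde y_e$$
is unbiased, with covariance at most $64A_2^{-1}\preceq256\Lambda^{-1}$. ∎

### 3.2 Lower bound

The Cramér–Rao argument translates a density, which is not possible in the presence of hard constraints. We use a vector field that slows down near each face. Related deformations appear in the study of random surfaces with hard constraints [18]. The trace estimate below is essentially the strong self-concordance of the logarithmic barrier [19].

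**Lemma 4** Let $U$ be uniform on a bounded polytope
$$\{t:s_i(t)=c_i-a_i't\ge0\text{ for all }i\}$$
with nonempty interior, where the $a_i$ are nonzero. Put $B(t)=\sum_is_i(t)^{-2}a_ia_i'$. Then
$$\operatorname{Cov}U\succeq\tfrac14E\,B(U)^{-1}.$$

**Proof** Suppose that $Y$ is a smooth vector field on the interior, that $\operatorname{div}Y$ is bounded, and that $a_i'Y/s_i$ is bounded for each $i$. The flux of $Y$ out of $\{t:s_i(t)\ge\varepsilon\text{ for all }i\}$ is $O(\varepsilon)$. The divergence theorem therefore gives
$$E\operatorname{div}Y(U)=0. \tag{6}$$

Fix a vector $w$, and define
$$F=B^{-1}w,\qquad \alpha_i=a_i/s_i,\qquad \gamma_i=\alpha_i'F,\qquad \Pi_{ij}=\alpha_i'B^{-1}\alpha_j.$$
The matrix $\Pi$ is an orthogonal projection. The sum $\sum_i\gamma_i^2=w'B^{-1}w$ is bounded because the $s_i$ are bounded. Differentiation gives the Jacobian
$$\nabla F=-2\sum_i\gamma_iB^{-1}\alpha_i\alpha_i'.$$
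Hence $\operatorname{div}F=-2\sum_i\Pi_{ii}\gamma_i$ and $\alpha_j'(\nabla F)F=-2\sum_i\Pi_{ji}\gamma_i^2$ are bounded. Moreover,
$$\operatorname{tr}[(\nabla F)^2]=4\sum_{i,j}\Pi_{ij}^2\gamma_i\gamma_j\le4\sum_i\Pi_{ii}\gamma_i^2\le4w'B^{-1}w.$$

Apply (6) to $Y=F\operatorname{div}F-(\nabla F)F$, whose divergence is the bounded function $(\operatorname{div}F)^2-\operatorname{tr}[(\nabla F)^2]$. This yields
$$E(\operatorname{div}F)^2\le4E\,w'B^{-1}w.$$
Next apply (6) to $Y(t)=[w'(t-EU)]F(t)$. By the Cauchy–Schwarz inequality,
$$E\,w'B^{-1}w=-E[w'(U-EU)\operatorname{div}F]\le2\big(\operatorname{Var}(w'U)\;E\,w'B^{-1}w\big)^{1/2}.$$
The lemma follows. ∎

The next lemma is the source of the logarithm. Scaling vectors by reciprocals of exponential variables is a known device for $\ell_1$ subspace embeddings [20]. Here we need a bound on the expected inverse in every direction.

**Lemma 5** Let $\nu$ be a finitely supported measure on the unit sphere of $\mathbb R^d$ such that
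$$\int aa'\,\nu(da)\preceq I. \tag{7}$$
Let $(a_i,t_i)$ be the points of a Poisson process with intensity $\nu(da)\,dt$, $t>0$. Put $N=I+\sum_it_i^{-2}a_ia_i'$. Then, for an absolute constant $c_0>0$,
$$EN^{-1}\succeq\frac{c_0}{2+\ln d}\,I,\qquad E\operatorname{tr}N^{-1}\ge\frac d6.$$

**Proof** Put $\kappa=2+\ln d$. Let $N_\nu$ be defined like $N$, but using only the points with $t_i\ge e^{-\kappa}$. Keeping $\kappa$ fixed, define
$$g=\sup E\,(w'N_\nu^{-1}w)^{-1/2}.$$
The supremum is over all finite dimensions, all finitely supported measures on the unit sphere satisfying (7), and all unit vectors $w$. For a positive definite matrix $A$,
$$(w'A^{-1}w)^{-1}=\min\{u'Au:w'u=1\}\le w'Aw. \tag{8}$$
Thus $1\le g\le(1+e^\kappa)^{1/2}$. Steps 1–4 improve this to $g\le70\kappa$.

*Step 1: splitting the points.* Fix $\nu$, $w$ and $\eta\in(0,1/2]$. Write $a^\perp=a-(a'w)w$. Call $a$ *aligned* if $|a^\perp|\le\eta$, and *oblique* otherwise. By (7), the aligned directions have total mass at most $4/3$.

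Let $N_0$ be the identity plus the oblique terms of $N_\nu$. Let $u$ minimize $u'N_0u$ subject to $w'u=1$, and let $Z$ be the minimum. Then $1\le|u|^2\le Z$, and $EZ<\infty$ by (8).

Let $S^2=\sum t_i^{-2}$, summed over the aligned points with $t_i\ge e^{-\kappa}$. It is independent of $Z$. For aligned $a$, we have $|a'u|\le1+\eta\sqrt Z$. Hence (8) gives
$$(w'N_\nu^{-1}w)^{-1}\le Z+(1+\eta\sqrt Z)^2S^2. \tag{9}$$

*Step 2: restriction to $w^\perp$.* Let $N_0^\perp$ be the restriction of the quadratic form $N_0$ to $w^\perp$. For oblique $a$, put
$$\rho(a)=(a^\perp)'(N_0^\perp)^{-1}a^\perp.$$
We claim that
$$E\rho(a)^{-1/2}\le2g/\eta. \tag{10}$$
Set $\hat a=a^\perp/|a^\perp|$ and $\hat t=2t/|a^\perp|$. Then $N_0^\perp=I+4\sum_i\hat t_i^{-2}\hat a_i\hat a_i'$.

Let $\hat\nu$ be the image under $a\mapsto\hat a$ of the measure $\frac12|a^\perp|\nu(da)$ on the oblique directions. On $w^\perp$,
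$$|a^\perp|\,\hat a\hat a'\preceq\hat a\hat a'\preceq a^\perp(a^\perp)'+(a'w)^2I,$$
so $\hat\nu$ satisfies (7). The points $(\hat a_i,\hat t_i)$ form a Poisson process whose intensity is dominated by $\hat\nu(d\hat a)\,d\hat t$ on $\hat t\ge e^{-\kappa}$. By adding independent points, we can arrange that $N_0^\perp\preceq4N_{\hat\nu}$. Then $\rho(a)\ge\frac14\eta^2\,\hat a'N_{\hat\nu}^{-1}\hat a$, which proves (10).

*Step 3: inserting a point.* Since $N_0u=Zw$, we have $Z=w'N_0u=u'N_0u$. Summing over the points of $N_0$, we get
$$Z-1=\sum_i\frac{(a_i'w)(a_i'u)}{t_i^2},\qquad Z-1\ge\sum_i\frac{(a_i'u)^2}{t_i^2}. \tag{11}$$
By the Cauchy–Schwarz inequality and (8), the absolute values of the terms in the first series sum to at most $w'N_0w$, which is integrable.

Suppose that an oblique point $(a,t)$ is inserted. The new minimizer is $u^+=u+h$, where $h\in w^\perp$ minimizes $h'N_0h+t^{-2}(a'u+a'h)^2$. For a given value of $a'h$, the least value of $h'N_0h$ is $(a'h)^2/\rho(a)$. It follows that
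$$a'u^+=\frac{t^2}{t^2+\rho(a)}\,a'u.$$

The Mecke equation [21, Theorem 4.1] states that a Poisson process $\Xi$ with diffuse intensity $m$ satisfies
$$E\sum_{p\in\Xi}f(p,\Xi)=\int Ef(p,\Xi\cup\{p\})\,m(dp)$$
for nonnegative or absolutely integrable $f$. Applied to (11), with integrals over oblique directions, it gives
$$EZ-1=E\!\int(a'w)(a'u)I_1(a)\,\nu(da),\qquad EZ-1\ge E\!\int(a'u)^2I_2(a)\,\nu(da),$$
where
$$I_1(a)=\int_{e^{-\kappa}}^\infty\frac{dt}{t^2+\rho(a)},\qquad I_2(a)=\int_{e^{-\kappa}}^\infty\frac{t^2\,dt}{(t^2+\rho(a))^2}.$$
We have $I_1\le\pi/(2\sqrt\rho)$ and
$$2I_2-I_1=\Big[-\frac t{t^2+\rho}\Big]_{e^{-\kappa}}^\infty\ge0.$$
The Cauchy–Schwarz inequality now gives
$$(EZ-1)^2\le2(EZ-1)\int(a'w)^2\,EI_1(a)\,\nu(da).$$
Using (7) and (10), we conclude that
$$EZ\le1+2\pi g/\eta. \tag{12}$$
If there are no oblique directions, then $Z=1$ and (12) is immediate.

*Step 4: bounding $g$.* Separating the aligned points with $t_i\le1$ from the others gives
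$$ES\le\frac43\int_{e^{-\kappa}}^1\frac{dt}t+\Big(\frac43\int_1^\infty\frac{dt}{t^2}\Big)^{1/2}\le2\kappa.$$
Take $\eta=1/\kappa$. Then (12) gives $EZ\le7g\kappa$. By (9) and independence,
$$E(w'N_\nu^{-1}w)^{-1/2}\le3E\sqrt Z+2\kappa\le8\sqrt{g\kappa}+2\kappa.$$
Taking the supremum yields $g\le8\sqrt{g\kappa}+2\kappa$. Since $g$ is finite, $g\le70\kappa$.

*Step 5: the two assertions.* Return to the measure in the statement, whose total mass is at most $d$. Fix a unit vector $w$ and take $\eta=1/2$. By (12), $EZ\le900\kappa$.

Let $\mathcal A$ be the event that no point has $t_i<e^{-\kappa}$ and no aligned point has $t_i\le1$. Then
$$\Pr(\mathcal A)\ge\exp(-de^{-\kappa}-4/3)\ge e^{-3/2}.$$
Given $\mathcal A$, we have $N=N_\nu$, the variable $Z$ keeps its law and remains independent of $S$, and $E(S^2\mid\mathcal A)\le4/3$. The right-hand side of (9) is at most $Z(1+9S^2/4)$, so its conditional mean is at most $3600\kappa$. Jensen's inequality gives
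$$E\,w'N^{-1}w\ge\frac{e^{-3/2}}{3600\,\kappa}.$$

For the trace, condition on the points with $t_i\le1/2$. The orthogonal complement of their directions has expected dimension at least $d/2$. For a unit vector $w$ in that complement, the conditional mean of $w'Nw$ is at most $1+\int_{1/2}^\infty t^{-2}dt=3$. By (8) and Jensen's inequality, the conditional mean of $w'N^{-1}w$ is at least $1/3$. Summing over an orthonormal basis of the complement finishes the proof. ∎

### 3.3 Optimal convergence rates

**Theorem 2** There is an absolute constant $c>0$ with the following properties.

(a) In the regression model (5),
$$\frac{c}{\ln(d+1)}\Lambda^{-1}\preceq\Sigma\preceq256\Lambda^{-1},\qquad \operatorname{tr}(\Lambda\Sigma)\ge\frac d{288}.$$

(b) Under A0) and A1), for every $n\ge1$ and $Q\succeq0$, the minimum of $\sup_{x_0}Ez_n'Qz_n$ over admissible controls is $\operatorname{tr}(Q\Sigma_n)$, and
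$$\frac{c}{n^2\ln r}\Lambda^{-1}\preceq\Sigma_n\preceq\frac{256}{n^2}\Lambda^{-1},\qquad \operatorname{tr}(\Lambda\Sigma_n)\ge\frac{r-1}{288n^2}.$$

**Proof** The upper bound in (a) is Lemma 3. Applying Lemma 4 to $\mathcal P$ and then using Lemma 2, we obtain $\Sigma\succeq\frac14EB^{-1}$, where
$$B=\sum_e\big[(\tfrac12-\xi_e)^{-2}+(\tfrac12+\xi_e)^{-2}\big]b_eb_e'.$$
Write $1-2|\xi_e|=1-\exp(-\omega_e)$, with independent standard exponential variables $\omega_e$. Since $1-\exp(-\omega)\ge\omega/(1+\omega)$, the bracket is at most $8(1+\omega_e^{-2})+4$. Also $\sum_eb_eb_e'\preceq\Lambda$, because $\tau_e\le1$. Hence
$$B\preceq12\Big(\Lambda+\sum_e\omega_e^{-2}b_eb_e'\Big).$$

By (2), the vectors $a_e=\tau_e^{-1}\Lambda^{-1/2}b_e$ have unit length and satisfy $\sum_e\tau_ea_ea_e'=I$. Let $\nu$ put mass $\tau_e$ at $a_e$ for each $e$. The variables $\omega_e/\tau_e$ can be realized as the first points of independent Poisson processes of rates $\tau_e$. Including the later points only increases the matrix, so
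$$\Lambda^{-1/2}B\Lambda^{-1/2}\preceq12N.$$
Thus $\Lambda^{1/2}\Sigma\Lambda^{1/2}\succeq\frac1{48}EN^{-1}$, and Lemma 5 gives both lower bounds in (a). Part (b) follows from Lemma 2 and the reduction after (5). ∎

**Remark 2** For the weighted disagreement $z_n'\Lambda z_n$, the minimax value has order $r/n^2$ on every connected network, with no logarithmic gap. Links with different known noise widths are covered by (a), after dividing each measurement and each $b_e$ by the corresponding width.

### 3.4 Structural constraints

The lower bound allows centralized controls. We now show that, at a prescribed horizon, restricting to link-local controls costs nothing asymptotically. The construction combines two known devices: finite-time consensus using Laplacian eigenvalues [22], and signalling through the plant [23, 24].

**Theorem 3** Assume A0) and A1), and fix the network. For each sufficiently large $n$ there is a link-local control, depending on $n$, such that
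$$Ez_nz_n'=\Sigma_n+o(n^{-2})$$
uniformly in $x_0$.

**Proof** Constants in this proof depend on the network. Let $\lambda_0,\dots,\lambda_{r-2}$ be the eigenvalues of $L$. For $k\le r-2$, use $v_k^e=\delta_k^e/\lambda_k$. Since $\prod_k(I-L/\lambda_k)=0$ and the noise is bounded, $\theta:=z_{r-1}$ is bounded uniformly in $x_0$.

Next, transport nothing for $n_1$ steps. The largest and smallest measurements on link $e$ give an interval containing $b_e'\theta$. These intervals define $\mathcal P$. Each link rounds its two endpoints outward to multiples of $n^{-7}$, which can be encoded in $O(\ln n)$ bits. The rounded intervals define a polytope $\tilde{\mathcal P}\supset\mathcal P$.

The links now exchange these bits, one link at a time. To send a one, a link transports three units and returns them at the next step. To send a zero, it does nothing. On each adjacent link, the measurement changes by at least $2$ in the first case and by at most $1$ in the second. Decoding is therefore exact. By A0), a fixed schedule of $O(\ln n)$ steps gives every link all the endpoints.

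Each link computes the centroid $\tilde\theta$ of $\tilde{\mathcal P}$ and transports $b_e'L^{-1}\tilde\theta$. We choose $n_1=n-O(\ln n)$ so that the procedure ends at time $n$. Then $z_n=\theta-\tilde\theta$.

The distance $s$ from $b_e'\theta$ to either unrounded endpoint satisfies $\Pr(s>a)=(1-a)^{n_1}$ for $0\le a\le1$. With probability $1-O(n^{-4})$, all these distances exceed $n^{-5}$. In that case
$$\tilde{\mathcal P}\subset\theta+(1+n^{-2})(\mathcal P-\theta),$$
so the ratio of the volumes is $1+O(n^{-2})$ and the centroids differ by $O(n^{-2})$. They always differ by $O(1)$. Since $\Sigma_{n_1}=O(n^{-2})$, we get $Ez_nz_n'=\Sigma_{n_1}+O(n^{-3})$.

Finally, $n-n_1$ further rounds of measurements would change $\mathcal P$ with probability $O(n^{-1}\ln n)$. They would move its centroid by at most $\operatorname{diam}\mathcal P$, whose fourth moment is $O(n^{-4})$. The Cauchy–Schwarz inequality gives $\Sigma_{n_1}=\Sigma_n+o(n^{-2})$. ∎

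## 4 Examples

In this section $C$ denotes absolute constants, and $\asymp$ means equality up to absolute constant factors.

**Example 1** On a tree, $\tau_e=1$ and $\Lambda=L$. The polytope $\mathcal P$ is a box in the coordinates $b_e't$, so its centroid consists of the link midranges. Hence
$$\Sigma_n=\frac{\Lambda^{-1}}{2(n+1)(n+2)}.$$
The upper bound of Theorem 2 is attained up to a constant for every $r$.

**Example 2** On the complete graph, $\tau_e=2/r$ and $\Lambda=(r^2/2)I$. Theorem 2 gives
$$\operatorname{tr}\Sigma_n\asymp\frac1{rn^2}.$$
Least squares on the midranges has total mean square error of order $1/n^2$. Linear iterate averaging with unit gains has asymptotic total variance $(r-1)/(12rn)$.

**Example 3** We show that the logarithm in Theorem 2 is necessary. Let $k\ge256$ be even. Join nodes $1$ and $2$ by $k$ disjoint paths of two links each, oriented from $1$ to $2$. Let $w\in\mathbb 1^\perp$ be given by $w'x=x^1-x^2$. By symmetry, $\tau_e=(k+1)/(2k)$, so $w'\Lambda^{-1}w=(k+1)/k^2$. We claim that, for all $n\ge1$,
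$$w'\Sigma_nw\asymp\frac1{n^2k\ln k}. \tag{13}$$
Theorem 2 gives the lower bound. For the upper bound we construct an estimator. The gain of $\ln k$ is the one found by Woodroofe [25] for densities that vanish linearly at an endpoint.

On each link, the smallest observation plus $1/2$ is an upper bound for $b_e'\theta$. Add the two bounds along path $j$ and multiply by $n$. The result is
$$Y_j=\Delta+W_j,\qquad \Delta=nw'\theta.$$
The $W_j$ are independent with density $f=q*q$, where $q(s)=(1-s/n)^{n-1}$ on $[0,n]$ and $q=0$ elsewhere. We have $q\le1$, $q\ge1/2$ on $[0,1/2]$, and the total variation of $q$ is $2$. Hence $f$ is $2$-Lipschitz, $f(s)\le s$ for $s\ge0$, and $f(s)\ge s/4$ on $[0,1/2]$. Also $EW_j^4\le C$, since $\int_s^\infty q\le e^{-s}$.

Let $Y_*=\min_{j\le k/2}Y_j=\Delta+A$. Then $\Pr(A>s)\le e^{-ks^2/16}$ for $0\le s\le1/2$, and $\Pr(A>s)\le(31/32)^{k/2-1}\Pr(W_1>s)$ for $s>1/2$. Thus $EA^4\le Ck^{-2}$.

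Put $h=k^{-1/4}$, $\psi(s)=1/\max(s,h)$ and $\phi(a)=E\psi(W_1-a)$. The derivative
$$\dot\phi(a)=\int_h^\infty s^{-2}f(s+a)\,ds$$
is $(2/h)$-Lipschitz, and $\dot\phi(0)\ge\frac14\ln\frac1{2h}\ge\frac1{32}\ln k$. For $a\ge0$,
$$E\psi(W_1-a)^2\le\frac{(h+a)^2}{2h^2}+\int_h^1\frac{s+a}{s^2}\,ds+1\le C\Big(\ln k+\frac{a^2}{h^2}\Big).$$
Define
$$\hat\Delta=Y_*-\frac1{\dot\phi(0)}\Big[\frac2k\sum_{j>k/2}\psi(Y_j-Y_*)-\phi(0)\Big].$$
Given $A$, its bias is at most $A^2/(h\dot\phi(0))$ in absolute value. Its conditional variance is at most $C(\ln k+A^2/h^2)/(k\dot\phi(0)^2)$. Therefore $E(\hat\Delta-\Delta)^2\le C/(k\ln k)$ for every $\theta$, and Lemma 2 proves (13).

The logarithm can also affect the total error. Make each of nodes $1$ and $2$ a member of its own complete graph on $k^3$ nodes, so that $r=2k^3+k$. Since nodes $1$ and $2$ are cut vertices, the old weights are unchanged and the new links have $\tau_e=2/k^3$. The trace of $\Lambda^{-1}$ is $1/r$ times the sum of the effective resistances over all pairs of nodes. Counting only pairs in different complete graphs gives
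$$\operatorname{tr}\Lambda^{-1}\ge\frac{k^6}{rk}\ge\frac{k^2}3.$$
On the other hand, $|z|^2\le\sum_i(z^i-z^1)^2$ for $z\in\mathbb 1^\perp$. The estimator $\hat\Delta$ is still available, and Theorem 2 gives $b_e'\Sigma_nb_e\le256\tau_e^2/n^2$. Every other node is adjacent to node $1$ or node $2$, so
$$\operatorname{tr}\Sigma_n\le\frac C{n^2}\Big(\frac1{k^3}+\frac{k^3}{k\ln k}+k\Big)\le\frac{C\operatorname{tr}\Lambda^{-1}}{n^2\ln r}.$$

## 5 Conclusions

For independent uniform link noise of known width, $n^2\Lambda$ takes the place of the Fisher information matrix. It determines the minimax error covariance of every connected network, at every horizon, within a factor of order $\ln r$. That factor cannot be reduced for this matrix.

Three questions remain. We have not found a formula that is accurate within constant factors on each individual network; the matrix $EB^{-1}$ in the proof of Theorem 2 is a candidate. The control in Theorem 3 makes short excursions of constant size, and we do not know whether a link-local control can match Theorem 1 at all times. Finally, the proofs use the uniform law, and other discontinuous densities would need further arguments.
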